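# The price of spatial adaptation on an unknown set: a transition at half the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable bandwidth is meant to reproduce, at each location, the accuracy of the ideal local bandwidth. At a single point this is possible only up to a factor $\log n$. We determine the best possible factor when the ratio of the mean squared error to the ideal-window risk is averaged over an unknown Ahlfors regular distribution of dimension $\alpha$ in the $d$-dimensional cube. The errors are Gaussian with known variance, the design is well spread, and the regression function is arbitrary. The order of the factor is $1$ for $\alpha>d/2$, $\log\log\log n$ for $\alpha=d/2$, $\log\log n$ for $0<\alpha<d/2$, and $\log n$ for $\alpha=0$. The lower bounds hold for all estimators, provided the regularity constant allowed for the distribution is large enough. One local polynomial procedure attains all four orders without knowing $\alpha$, for the function and for its derivatives up to the degree of the fit. If the distribution is known, the factor is bounded for every $\alpha>0$. The critical case is settled by an iterated quadratic statistic built from residual sums of squares.

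*Key words and phrases:* Ahlfors regular measure, critical dimension, derivative estimation, local polynomial fitting, oracle inequality, variable bandwidth.

## 1 Introduction

### 1.1 Objectives

Fan and Gijbels (1993) proposed to let the residuals of local polynomial fits choose a bandwidth that varies with location. Their target was the bandwidth minimizing the mean squared error at each point, and they stabilized the choice by integrating their criterion over blocks. On the test functions of Donoho and Johnstone (1994) the results compared well with wavelet shrinkage. This paper asks how closely any procedure can follow such a target.

At a single point the answer is classical. A logarithmic loss is unavoidable (Lepski, 1990; Brown and Low, 1996), and the rules of Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997) and Spokoiny (1998) lose no more. Later guarantees for spatially varying smoothness also carry a logarithm at every point; see Gach, Nickl and Spokoiny (2013), Ročková and Rousseau (2021) and Chatterjee, Goswami and Mukherjee (2024).

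For integrated risk over smoothness classes the logarithm can be avoided (Efromovich and Pinsker, 1984; Cai, 1999; Lepski, 2015). But integrated risk is dominated by the roughest parts of the curve, and says little about the accuracy elsewhere. The work closest to ours is Cai and Low (2005). They connect the pointwise and global theories by averaging the risk over a shrinking interval, for Hölder classes with one unknown exponent.

We divide the risk at each point by the ideal risk at that point, and only then average. The average is taken over a distribution $\mu$ that describes where the estimate will be used. This may be a region, a surface, a curve or a fractal set. It is not disclosed to the statistician, and it may be related to the regression function.

For Gaussian errors with known variance, a well-spread design and Ahlfors regular $\mu$, we find the exact order of the worst average ratio for every dimension of $\mu$. There is a transition at half the dimension of the design space. Above it, adaptation costs a constant. Below it, and above dimension zero, it costs $\log\log n$. At the transition, which is the case of one-dimensional sets in the plane, it costs $\log\log\log n$. Both iterated logarithms disappear when $\mu$ is known.

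The remainder of this section fixes notation. Section 2 states the main result and explains where the rates come from. Section 3 introduces the measures of lack of fit, and Section 4 turns them into a bandwidth selector. Examples are given in Section 5. All proofs are in Section 6.

### 1.2 Local polynomial approximation

We observe
$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $X_i\in[0,1)^d$ are fixed, the $\varepsilon_i$ are independent $N(0,1)$, and $\sigma>0$ is known. Throughout, "polynomial" means a polynomial of degree at most $p$, and distances are in the maximum norm. We estimate $m^{(\nu)}(x)$, where $\nu$ is a multi-index with $|\nu|\le p$.

A *cell* of level $j$ is a half-open dyadic cube of side $2^{-j}$ in $[0,1)^d$. A cell $J$ has side $h_J$, volume $|J|$ and $2^d$ children. Its *neighbours* are the cells of the same level that touch it, including $J$ itself. The cell of level $j$ containing $x$ is $I_j(x)$.

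We assume that the design is well spread. This means that, for a constant $\kappa_0$ and an integer $L\ge\kappa_0^{-1}\log n$,
$$\kappa_0^{-1}\sup_JP^2\le\frac1{n|J|}\sum_{X_i\in J}P(X_i)^2\le\kappa_0\sup_JP^2 \tag{1.2}$$
for all polynomials $P$ and all cells of level at most $L+1$. Then $L\asymp\log n$. A regular grid satisfies (1.2) with $2^{Ld}\asymp n$. A sample from a density bounded away from zero and infinity satisfies it with $2^{Ld}\asymp n/\log n$, with probability tending to one. Our results then hold conditionally on the design.

Let $K\ge0$ be a bounded kernel, supported in $[-1,1]^d$ and bounded away from zero on $[-1/2,1/2]^d$. For $h=2^{-j}$, $0\le j\le L$, let $\hat m_j(x)$ be the $\nu$th derivative at $x$ of the polynomial $P$ minimizing
$$\sum_i\{Y_i-P(X_i)\}^2K\{(X_i-x)/h\}.$$

## 2 The price of spatial adaptation

Up to constants, the variance and the squared bias of $\hat m_j(x)$ are bounded by
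$$V_j=\frac{\sigma^2}{nh^{2|\nu|+d}},\qquad b_j^2(x)=\frac1{nh^{2|\nu|+d}}\min_T\sum_{\|X_i-x\|\le h}\{m(X_i)-T(X_i)\}^2,$$
where $h=2^{-j}$ and $T$ ranges over polynomials with $T^{(\nu)}(x)=m^{(\nu)}(x)$. Put $B_j(x)=\max_{j\le i\le L}b_i(x)$. The *ideal risk* is
$$R(x)=\min_{0\le j\le L}\{B_j^2(x)+V_j\}. \tag{2.1}$$

This is a version of the ideal-window benchmark of Goldenshluger and Nemirovski (1997). It takes no credit for accidental cancellation in the bias. For smooth $m$ one has $B_j=O(h^{p+1-|\nu|})$, which gives the trade-off used by Fan and Gijbels.

Let $\mathcal M(\alpha,\kappa)$ be the class of probability measures on $[0,1)^d$ with
$$\kappa^{-1}h^\alpha\le\mu\{y:\|y-x\|\le h\}\le\kappa h^\alpha,\qquad x\in\operatorname{supp}\mu,\quad 0<h\le1 . \tag{2.2}$$
These are the Ahlfors regular measures of dimension $\alpha$. Point masses have $\alpha=0$. The *price* paid on $\mu$ by an estimator $\hat g$ of $m^{(\nu)}$ is
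$$\Pi(\hat g,\mu)=\sup_m\int\frac{E\{\hat g(x)-m^{(\nu)}(x)\}^2}{R(x)}\,\mu(dx).$$
The supremum is over all Borel functions for which $m^{(\nu)}$ exists $\mu$-almost everywhere. Define $\psi_n(\alpha)$ by Table 1.

**Table 1: The order of the price**

| Dimension | $\alpha=0$ | $0<\alpha<d/2$ | $\alpha=d/2$ | $d/2<\alpha\le d$ |
|---|---|---|---|---|
| $\psi_n(\alpha)$ | $\log n$ | $\log\log n$ | $\log\log\log n$ | $1$ |

Below, $c$ and $C$ are positive constants depending only on $d,p,K,\kappa_0,\alpha,\kappa$, and $n$ is assumed to exceed such a constant.

**Theorem 1.** *Assume (1.1) and (1.2), and let $0\le\alpha\le d$ and $|\nu|\le p$.*

*(i) The local polynomial estimator $\hat m$ of Section 4, which does not depend on $\alpha$, $\kappa$ or $\mu$, satisfies*
$$\sup_{\mu\in\mathcal M(\alpha,\kappa)}\Pi(\hat m,\mu)\le C\psi_n(\alpha).$$

*(ii) If $\kappa$ exceeds a constant depending on $\alpha$ and $d$, then every estimator satisfies*
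$$\sup_{\mu\in\mathcal M(\alpha,\kappa)}\Pi(\hat g,\mu)\ge c\,\psi_n(\alpha).$$

*(iii) If $\alpha>0$, then for each $\mu\in\mathcal M(\alpha,\kappa)$ there is an estimator $\hat m_\mu$ with $\Pi(\hat m_\mu,\mu)\le C$.*

The case $\alpha=0$ is Lepski's phenomenon and is included to complete the scale.

The rates can be understood as follows. A ratio $t$ is paid where a feature whose squared size is $t$ noise units gets smoothed away. To prevent this, one need not locate the feature. It is enough to establish that large windows around it do not fit.

Cut a window into $N$ cells. The support of $\mu$ meets about $N^{\alpha/d}$ of them, while a count of suspicious cells fluctuates by $N^{1/2}$. For $\alpha>d/2$, features covering much of the support are therefore noticed. For $\alpha<d/2$, each of the $L$ levels can hide features on a fraction of the support that is exponentially small in $t$. Together the levels cover a fixed fraction when $t$ is a small multiple of $\log L$.

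For $\alpha=d/2$, the features betray themselves by lying close to one another slightly too often. This evidence builds up slowly over the scales. As a result, all the depths between $\ell$ and $2\ell$ together offer essentially one hiding place. There are about $\log L$ such ranges, which leads to $t\asymp\log\log L$.

## 3 Assessment of lack of fit

Let $\mathrm{RSS}(J)$ be the residual sum of squares of the unweighted polynomial fit on $J$. For cells of level less than $L$, put
$$Q_J=\sigma^{-2}\Big\{\mathrm{RSS}(J)-\sum_{J'\text{ child of }J}\mathrm{RSS}(J')\Big\}.$$
This is the squared length of the projection of $Y/\sigma$ on the vectors that are supported in $J$, polynomial on each child, and orthogonal to polynomials on $J$. These spaces, a discrete form of those of Alpert (1993), are mutually orthogonal. So the $Q_J$ are independent noncentral chi-squared variables with $(2^d-1)\binom{p+d}{d}$ degrees of freedom. Write $\theta_J^2$ for the noncentrality, with $\theta_J\ge0$.

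For an integer $u\ge1$, let $z_u$ be the upper $4^{-u}$ quantile of the central distribution. Call $J$ *$u$-marked* if $Q_J>z_u$, and put
$$\omega_J=2^u\big(1\{Q_J>z_u\}-4^{-u}\big).$$

Fix a cell $A$. The *depth* of a cell $J\subset A$ is its level minus that of $A$. For $\ell=1,2,4,\dots$, *layer $\ell$* of $A$ consists of the cells with depth in $[\ell,2\ell)$ and level less than $L$. Let $\lambda=64(2p+d)$. A nonempty layer raises an *alarm* if any of the following three events occurs.

**(T1) A large value.** Some cell of the layer has $Q_J>\lambda\ell$.

**(T2) A large count.** For some $u\le\ell$, some depth $k$ of the layer and some cell $I\subset A$ of depth at most $k$, the number of $u$-marked cells among the $N$ cells of depth $k$ in $I$ exceeds
$$N4^{-u}+(2N4^{-u}\lambda\ell)^{1/2}+\lambda\ell.$$

**(T3) Clustering.** For $\ell\ge4$ put
$$q=\log_2\ell,\qquad r=\lceil\log_2q\rceil,\qquad D=\lfloor\ell/(2r+2)\rfloor .$$
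This test is used only if $D\ge20q$. For $1\le s\le r$, *band $s$* consists of the cells with depth in $[\ell-2sD,\ \ell-(2s-1)D)$. For each $u\le8q$ and $0\le s\le r$, define $U_s(I)$, for cells $I$ of depth at most $\ell-(2s+1)D$, by
$$U_0(I)=\sum_{J\subset I,\ J\text{ in the layer}}\Big(\frac{|J|}{|I|}\Big)^{1/2}\omega_J, \tag{3.1}$$
$$U_s(I)=\frac1{2^d\ell}\sum_{G\subset I,\ G\text{ in band }s}\Big(\frac{|G|}{|I|}\Big)^{1/2}\sum_{\{G',G''\}}U_{s-1}(G')\,U_{s-1}(G''). \tag{3.2}$$
The inner sum is over unordered pairs of distinct children of $G$. The $\ell^{20d}$ cells of depth $20q$ are called *top cells*. The event is that, for some $u\le8q$, at least $\ell^2$ top cells have
$$U_r(I)>\tau,\qquad\text{where }\tau=2\ell^{10d+1/2}.$$

Test (T1) plays the role of Lepski's threshold, and (T2) is a local form of higher criticism (Donoho and Jin, 2004). Test (T3) is designed for the critical dimension. There, each step of (3.2) roughly squares the mean and leaves the variance bound unchanged. Quadratic and multilinear statistics serve a related purpose for disordered systems at a marginal dimension (Giacomin, Lacoin and Toninelli, 2010; Berger and Lacoin, 2017). Here the statistic has to work for every regular set, and in the presence of an arbitrary signal off the set.

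## 4 Implementation

### 4.1 Bandwidth selection rule

Like the refined selector of Fan and Gijbels, the rule has a pilot stage based on residuals and a second stage based on an estimated mean squared error. The block over which residuals are pooled is now chosen by the data.

> **Pilot stage.** Let $\hat\jmath(x)$ be the smallest $j<L$ for which there is an $l$, $0\le l<j$, such that no neighbour of $I_l(x)$ has an alarm in a layer $\ell$ with $2\ell>j-l$. If there is no such $j$, put $\hat\jmath(x)=L$. Let $\tilde m(x)$ be the $\nu$th derivative at $x$ of the unweighted polynomial fit on $I_{\hat\jmath(x)}(x)$.
>
> **Second stage.** Choose the bandwidth $2^{-j}$, $0\le j\le L$, that minimizes $\{\hat m_j(x)-\tilde m(x)\}^2+V_j$. Let $\hat m(x)$ be the local polynomial estimate with this bandwidth.

The level $\hat\jmath(x)$ is the same for all derivatives. The next result is a stronger form of Theorem 1(i).

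**Theorem 2.** *Assume (1.1) and (1.2). For every $m$ there is a nonrandom function $\Lambda$, with $1\le\Lambda\le CL$, such that for all $|\nu|\le p$ and all $x$ at which $m^{(\nu)}$ exists,*
$$E\{\hat m(x)-m^{(\nu)}(x)\}^2\le C\min_{0\le j\le L}\{B_j^2(x)+\Lambda(x)V_j\}. \tag{4.1}$$
*For every $\mu\in\mathcal M(\alpha,\kappa)$ and every $t\ge0$,*
$$\mu\{\Lambda>1+t\}\le Ce^{-ct}\times\begin{cases}1,&\alpha>d/2,\\ (\log L)^3,&\alpha=d/2,\\ L^3,&0<\alpha<d/2.\end{cases} \tag{4.2}$$

### 4.2 Practical implementation

All the statistics of Section 3 can be computed by summing from children to parents. The pilot stage therefore takes at most $n$ operations times a power of $\log n$. The second stage needs $L+1$ fits at each point.

The constants were chosen to keep the proofs short. In particular, (T3) becomes active only at sample sizes far beyond practice, and its role is to determine the optimal order. The calibration of (T2) and (T3) uses the known Gaussian error law. We make no claim for an unknown variance function.

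## 5 Examples

**Example 1 (surfaces and curves).** Normalized surface measure on a bi-Lipschitz image of an $\alpha$-dimensional cube satisfies (2.2). Thus $\hat m$ pays a bounded price along every such surface in three dimensions, and at most $C\log\log\log n$ along every such curve in the plane. The same holds for distributions with a bounded density with respect to these measures. Our lower bounds use sets of Cantor type, and we do not know whether they hold for curves.

**Example 2 (one covariate).** In the setting $d=1$ of Fan and Gijbels, the price is bounded for the uniform distribution. It is also bounded for the middle-thirds Cantor distribution, whose dimension $\log2/\log3$ exceeds $1/2$.

**Example 3 (varying smoothness).** Suppose $2^{Ld}\ge cn/\log n$. Suppose also that at each $x$ there is a Taylor polynomial $T_x$ with $|m(y)-T_x(y)|\le\sigma\|y-x\|^{s(x)}$, where $|\nu|<s_0\le s(x)\le p+1$. The exponent $s(\cdot)$ need only be measurable. Balancing the terms of (2.1) and applying Theorem 1(i) gives
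$$\int n^{2(s(x)-|\nu|)/(2s(x)+d)}\,E\{\hat m(x)-m^{(\nu)}(x)\}^2\,\mu(dx)\le C\sigma^2\psi_n(\alpha)$$
for all $\mu\in\mathcal M(\alpha,\kappa)$, with $C$ depending also on $s_0$.

## 6 Justification of the proposed method

By rescaling, take $\sigma=1$. Write $\|f\|_J^2=\sum_{X_i\in J}f(X_i)^2$.

Call a cell *charged* if it has positive $\mu$-measure. We use two consequences of (2.2):
$$\mu(J)\le Ch_J^\alpha,\qquad\#\{\text{charged cells of side }2^{-k}h_I\text{ in }I\}\le C2^{\alpha k}. \tag{6.1}$$
For the second, place a ball of radius $2^{-k}h_I$ at a support point of each charged cell. These balls have bounded overlap and lie in a ball of radius $2h_I$ around any one of their centres.

We also use two facts about $Q_J$. First, $Q_J\ge(\theta_J+Z)^2$ for a standard normal $Z$. Second, $\Pr(Q_J>z)\le Ce^{-z/4}$ when $\theta_J=0$, so that $z_u\le Cu$.

### 6.1 Bias and variance

By (1.2) and the equivalence of norms on polynomials,
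$$P^{(\nu)}(x)^2\le CV_j\|P\|_{I_j(x)}^2,\qquad j\le L+1. \tag{6.2}$$
Let $\beta_j$ and $\xi_j$ be the bias and the centred Gaussian error of the $\nu$th derivative at $x$ of the unweighted fit on $I_j(x)$. Least squares is a contraction and reproduces polynomials. So (6.2) gives
$$E\xi_j^2\le CV_j,\qquad|\beta_j|\le Cb_j(x),\qquad|\beta_{j+1}-\beta_j|\le CV_j^{1/2}\theta_{I_j(x)}. \tag{6.3}$$
For the last bound, note that the noise-free fits on $I_j(x)$ and $I_{j+1}(x)$ differ by a polynomial whose norm on $I_{j+1}(x)$ is at most $\theta_{I_j(x)}$.

The kernel weights for $\hat m_j(x)$ are bounded, and are bounded away from zero on $I_{j+1}(x)$. The same argument in the weighted norm gives
$$E\{\hat m_j(x)-m^{(\nu)}(x)\}^2\le C\{b_j^2(x)+V_j\}. \tag{6.4}$$

### 6.2 Behaviour of the alarms

Fix $A$, $\ell$ and $u$, and put $a_J=E\omega_J$. A noncentral chi-squared variable is stochastically larger than a central one. Hence
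$$a_J\ge0,\qquad\operatorname{Var}\omega_J\le1+2^ua_J .$$

Put $\bar U_s=EU_s$. Statistics on disjoint cells are independent. So the means $\bar U_s$ are nonnegative and satisfy (3.1) and (3.2) with $a_J$ in place of $\omega_J$. Also, $|I|^{1/2}\bar U_s(I)$ is additive under subdivision of $I$, within the depths where it is defined.

Split each factor in (3.2) into its mean and its centred part. This gives
$$U_s(I)-\bar U_s(I)=\mathcal Q+\mathcal L,$$
where $\mathcal Q$ contains the products of two centred factors and $\mathcal L$ the mixed products.

The terms of $\mathcal Q$ are orthogonal. Indeed, for any two distinct terms, one of the four children involved is disjoint from the other three. Therefore, if $\operatorname{Var}U_{s-1}\le2\ell$ on all cells, then
$$\operatorname{Var}\mathcal Q\le(2^d\ell)^{-2}\,D\,2^{2d-1}(2\ell)^2=2D\le\ell/2. \tag{6.5}$$

**Lemma 1.** *If $m$ is a polynomial on $A$, layer $\ell$ raises an alarm with probability at most $Ce^{-\lambda\ell/8}$.*

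*Proof.* There are at most $2^{2d\ell}$ cells of depth less than $2\ell$. So (T1) has probability at most $C2^{2d\ell}e^{-\lambda\ell/4}$. By Bernstein's inequality, (T2) has probability at most $\ell^22^{2d\ell}e^{-\lambda\ell}$.

For (T3), all means vanish and $\operatorname{Var}U_0\le\ell$. So (6.5) gives $\operatorname{Var}U_r\le2\ell$. By Chebyshev's inequality, each top cell exceeds $\tau$ with probability at most $\ell^{-20d}/2$. Top cells are independent, so (T3) has probability at most $8q\,2^{-\ell^2}$. $\square$

Call a layer *hidden* if, under the true $m$, the probability that it raises no alarm exceeds $e^{-\ell}$. This is a nonrandom property. The next lemma is the main step.

**Lemma 2.** *Suppose layer $\ell$ of $A$ is hidden. Then all its cells have $\theta_J^2\le4\lambda\ell$. Moreover, there is a constant $t_0$ such that, for $t\ge t_0$ and $\mu\in\mathcal M(\alpha,\kappa)$, the union of its cells with $\theta_J^2>t$ has $\mu$-measure at most $C\eta(t,\ell)h_A^\alpha$, where*
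$$\eta(t,\ell)=1\{t\le4\lambda\ell\}\times\begin{cases}e^{-c\ell},&\alpha>d/2,\\ \log(2\ell)\,e^{-ct},&\alpha=d/2,\\ \ell^2e^{-ct},&0<\alpha<d/2.\end{cases}$$

*Proof.* If $\theta_J\ge\sqrt{\lambda\ell}+\sqrt{2\ell}$, then (T1) fails with probability at most $e^{-\ell}$. This proves the first claim, and we may assume $t\le4\lambda\ell$.

Put $u=\lfloor c_0t\rfloor$, with $c_0$ so small that $u\le\ell$ and $z_u\le t$. Take $t_0=1/c_0$. Call a cell of the layer *strong* if $\theta_J^2>t$. A strong cell is $u$-marked with probability at least $1/2$, so it has $a_J\ge2^u/4$.

*Step 1: counts.* Consider a count in (T2), and write its mean as $N4^{-u}+\Delta$. By the Chernoff bound, with probability at least $1-e^{-\ell}$ the count is at least
$$N4^{-u}+\Delta-\{2\ell(N4^{-u}+\Delta)\}^{1/2}\ \ge\ N4^{-u}+\Delta/2-(2\ell N4^{-u})^{1/2}-\ell .$$
Since the layer is hidden, the right side cannot exceed the threshold in (T2). Thus, summing over the $N$ cells concerned,
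$$\sum a_J=2^u\Delta\le C(\sqrt{N\ell}+2^u\ell). \tag{6.6}$$

Take $I=A$ in (6.6). There are then at most $C\ell2^{kd/2}$ strong cells of depth $k$. By (6.1) their measure is at most $C\ell2^{-k(\alpha-d/2)}h_A^\alpha$. Summing over $k\ge\ell$ proves the case $\alpha>d/2$.

Next take $I$ of depth $k-\lfloor u/d\rfloor$. Then $N\le2^u$, so $I$ contains at most $C\ell$ strong cells of depth $k$. Sum over the charged cells $I$ using (6.1), and then over $k$. For every $\alpha>0$, the strong cells have measure at most
$$C\ell^22^{-\alpha u/d}h_A^\alpha. \tag{6.7}$$
This proves the case $0<\alpha<d/2$.

From now on let $\alpha=d/2$. If $u>8q$, then (6.7) is at most $C2^{-u/4}h_A^\alpha$, which suffices. If $\ell$ is bounded, so is $t$, and (6.1) suffices. We may therefore assume that $2^u\le\ell^8$ and that $\ell$ exceeds any given constant. In particular (T3) is in use. Note that $D\ge\ell/(8r)$, so $D/q^2\to\infty$ as $\ell\to\infty$.

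*Step 2: upper bounds on the means.* Inserting (6.6) in (3.1) gives $\bar U_0\le\ell^{11}$. By additivity, the values of $\bar U_{s-1}$ on the children of $G$ sum to $2^{d/2}\bar U_{s-1}(G)$. Therefore
$$\bar U_s(I)\le\frac1{2\ell}\sum_{G}\Big(\frac{|G|}{|I|}\Big)^{1/2}\bar U_{s-1}(G)^2\le\frac D{2\ell}\,(\max\bar U_{s-1})\,\bar U_{s-1}(I).$$
Since $2^r<2q$, all the means are at most $H=\ell^{22q}$. Observe that $\log H=o(D)$.

*Step 3: variances.* We show that $\operatorname{Var}U_s\le2\ell$ for all $s$. Every volume ratio in (3.1) and (3.2) is at most $2^{-D}$. Hence
$$\operatorname{Var}U_0(I)\le\ell+2^u2^{-D/2}\bar U_0(I)\le2\ell.$$
Assume the bound for $s-1$. The part of $\mathcal L$ coming from one depth is a linear combination of independent centred variables. Its variance is at most
$$\frac C\ell\sum_G\frac{|G|}{|I|}\bar U_{s-1}(G)^2\le\frac C\ell\,2^{-D/2}H\,\bar U_{s-1}(I)\le C2^{-D/2}H^2 .$$
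There are $D$ depths, so $\operatorname{Var}\mathcal L\le CD^22^{-D/2}H^2\le1$. Together with (6.5), this gives $\operatorname{Var}U_s\le\ell+2\le2\ell$.

*Step 4: each stage squares the mean.* Define $f_s$ by (3.1) and (3.2), replacing $\omega_J$ by $a_J$ on strong charged cells and by zero on the others. Then $0\le f_s\le\bar U_s\le H$, and $f_s$ vanishes on uncharged cells. We claim that, for some constant $c_1\in(0,1]$ and every top cell $I$,
$$f_{s-1}(I)\ge1\quad\Longrightarrow\quad f_s(I)\ge\frac{c_1}r\,f_{s-1}(I)^2. \tag{6.8}$$

Write $F=f_{s-1}(I)$ and $\rho=2^{d/2}$. For a cell $G\subset I$ of side $2^{-i}h_I$, put $w(G)=\rho^{-i}f_{s-1}(G)$. The set function $w$ is additive and has total mass $F$. Let
$$g_i=\rho^i\sum_{h_G=2^{-i}h_I}w(G)^2.$$
By (6.1) at most $C\rho^i$ terms are nonzero. The Cauchy–Schwarz inequality and the bound $f_{s-1}\le H$ give
$$cF^2\le g_i\le HF. \tag{6.9}$$

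Let band $s$ correspond to $i_0\le i<i_0+D$. Since $w(G)^2-\sum_{G'}w(G')^2=2\sum_{\{G',G''\}}w(G')w(G'')$, formula (3.2) becomes
$$f_s(I)=\frac S{2\ell},\qquad S=\sum_{i=i_0}^{i_0+D-1}(g_i-\rho^{-1}g_{i+1}),$$
and every term of $S$ is nonnegative.

Some index $i_1\ge i_0+D/2$ in the band satisfies $g_{i_1+1}\le\rho^{1/2}g_{i_1}$. Otherwise $g_i$ would grow by a factor of at least $\rho^{D/4-1}$, while (6.9) and $F\ge1$ allow only a factor $CH$.

The term $i_1$ alone shows that $g_{i_1}\le CS$. The terms before it show that
$$S\ge(1-\rho^{-1})\sum_{i_0\le i<i_1}g_i-g_{i_1}.$$
These two bounds and (6.9) give $S\ge cDF^2$, which proves (6.8).

*Step 5: conclusion.* Call a top cell *heavy* if $f_0(I)\ge2^{11d}r/c_1$. For a heavy cell, iterating (6.8) gives
$$\bar U_r(I)\ge(2^{11d})^{2^r}\ge\ell^{11d}\ge2\tau.$$
By Step 3, $U_r(I)>\tau$ with probability at least $1/2$. If there were $4\ell^2$ heavy cells, the Chernoff bound would show that (T3) fails with probability at most $e^{-\ell^2/4}\le e^{-\ell}$. So there are fewer than $4\ell^2$. By (6.1) their total measure is at most
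$$C\ell^{2-10d}|A|^{1/2}\le C2^{-u}|A|^{1/2}.$$

In any other top cell $I$, the strong cells have measure at most
$$C\sum_{J\subset I\text{ strong and charged}}|J|^{1/2}\le C2^{-u}|I|^{1/2}f_0(I)\le Cr2^{-u}|I|^{1/2}.$$
By (6.1), the sum of $|I|^{1/2}$ over charged top cells is at most $C|A|^{1/2}$. So the strong cells have total measure at most $Cr2^{-u}h_A^{d/2}$. Since $r\le C\log(2\ell)$, the proof is complete. $\square$

### 6.3 Proof of Theorem 2

Call $A$ *$\ell$-quiet* if every layer $\ell'\ge\ell$ of every neighbour of $A$ is hidden. Define
$$\Lambda(x)=1+\max\{\theta_J^2:\ x\in J,\ J\text{ is in layer }\ell\text{ of an }\ell\text{-quiet cell for some }\ell\},$$
with $\max\emptyset=0$. Lemma 2 gives $\Lambda\le1+4\lambda L$.

*The distribution of $\Lambda$.* We may assume $t\ge t_0$. Fix $\ell$ and go through the charged $\ell$-quiet cells in order of decreasing size. Keep a cell unless it lies in a neighbour of a cell already kept.

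Two kept cells are at distance at least the larger of their sides. Choose a support point in each kept cell $A$. The balls of radius $h_A/3$ around these points are disjoint, so (2.2) gives $\sum_{\text{kept}}h_A^\alpha\le C$.

Any cell in layer $\ell$ of a charged $\ell$-quiet cell lies in a layer $\ell'\ge\ell$ of a neighbour of a kept cell. That layer is hidden. Lemma 2 therefore gives
$$\mu\{\Lambda>1+t\}\le C\sum_{\ell\le\ell'<L}\eta(t,\ell'),$$
where both indices run over powers of two. For $\alpha>d/2$, the sum is at most
$$C\sum_{\ell'\ge t/(4\lambda)}\log(2\ell')\,e^{-c\ell'}\le Ce^{-ct}.$$
In the other two cases it suffices to note that there are at most $C(\log L)^2$ terms. This proves (4.2).

*The stochastic error of the pilot.* Fix $x$. Let $j^*$ be the smallest $j$ with $B_j^2\le V_j$, or $L$ if there is none. For $j\ge j^*$ we have $V_j\ge V_{j^*}$. For $j<j^*$ we have $B_j^2\ge B_{j^*-1}^2>V_{j^*-1}$. Hence $V_{j^*}\le CR(x)$.

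Suppose $j^*<L$. Then, on the window of radius $2^{-j^*}$ around $x$, there is a polynomial $T$ with $\sum\{m(X_i)-T(X_i)\}^2\le1$. For the observations in this window, the likelihood ratio of $m$ to $T$ has second moment at most $e$. The window contains all neighbours of $I_{j^*+1}(x)$.

If $\hat\jmath>j^*+1+k$ with $k\ge1$, one of these neighbours has an alarm in a layer $\ell>k/2$. Lemma 1, applied under $T$, and the Cauchy–Schwarz inequality give
$$\Pr(\hat\jmath>j^*+1+k)\le Ce^{-\lambda k/32}.$$
This is trivially true when $j^*=L$. By (6.3) and the choice of $\lambda$,
$$E\xi_{\hat\jmath}^2\le\sum_j(E\xi_j^4)^{1/2}\Pr(\hat\jmath=j)^{1/2}\le CV_{j^*}\sum_{k\ge0}2^{(2p+d)k}e^{-\lambda k/64}\le CR(x). \tag{6.10}$$

*The bias of the pilot.* Put $\Theta=\max\{\theta_{I_i(x)}:\hat\jmath\le i<L\}$. For every $j$, (6.3) gives
$$|\beta_{\hat\jmath}|\le C(B_j+V_j^{1/2}\Theta). \tag{6.11}$$
This is immediate if $\hat\jmath\ge j$. Otherwise it follows by summing the increments from $\hat\jmath$ to $j$.

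Let $t\ge\Lambda(x)$. Let $J$ be the smallest cell containing $x$ with $\theta_J^2>t$, and let $i$ be its level. If there is no such cell, then $\Theta^2\le t$.

The event $\Theta^2>t$ implies $\hat\jmath\le i$. In that case, for some $k\ge1$, no neighbour of $A=I_{i-k}(x)$ has an alarm in any layer $\ell>k/2$. The first of these layers of $A$ contains $J$. Since $\theta_J^2>\Lambda(x)$, these layers of the neighbours are not all hidden. So for a given $k$ the event has probability at most $e^{-k/2}$.

If $k\le t/(4\lambda)$, the event also requires $Q_J\le\lambda k\le t/4$, which has probability at most $e^{-t/8}$. Summing over $k$ gives
$$\Pr(\Theta^2>t)\le Ce^{-ct},\qquad t\ge\Lambda(x).$$
Hence $E\Theta^2\le C\Lambda(x)$. With (6.10) and (6.11), this proves (4.1) for $\tilde m$.

*The second stage.* For every $j$ we have $(\hat m-\tilde m)^2\le(\hat m_j-\tilde m)^2+V_j$. The triangle inequality and (6.4) now give (4.1) for $\hat m$. $\square$

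### 6.4 Proof of Theorem 1

*Part (i).* By (4.1), the ratio in the definition of the price is at most $C\Lambda(x)$. For $\alpha>0$, integrate (4.2) over $t$, using also the trivial bound $1$. For $\alpha=0$, use $\Lambda\le CL$.

*Part (iii).* Add to (T2), for each $u\le\ell$ and each depth $k$ of the layer, the count over the charged cells of depth $k$ in $A$, with $N$ now their number. Lemma 1 is unaffected, and (6.6) holds for the new counts with $N\le C2^{\alpha k}$.

A hidden layer then has at most $C\ell2^{\alpha k/2}$ strong charged cells of depth $k$. Their measure is at most $C\ell2^{-\alpha k/2}h_A^\alpha$. So the first case of Lemma 2, and hence of (4.2), holds for this $\mu$.

*Part (ii).* We combine the constrained risk argument of Lepski (1990) and Brown and Low (1996) with a second moment calculation on a random tree, in the manner of Arias-Castro et al. (2008). Recursion (6.12) below is analogous to the variance recursion for polymers on diamond lattices (Lacoin and Moreno, 2010; Alberts, Clark and Kocić, 2017).

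*A random measure.* Fix an integer $v\ge1$, and call the cells of level $vi$ *generation $i$*. Put
$$N_i=2^{\lfloor\alpha vi\rfloor-\lfloor\alpha v(i-1)\rfloor}.$$
Select the unit cube. In each selected cell of generation $i-1$, divide the $2^{vd}$ cells of generation $i$ into $N_i$ fixed groups of equal size. Select one cell uniformly from each group, with all choices independent.

Now follow a path from the unit cube, passing at each step to a uniformly chosen selected subcell. Let $x$ be the limit point, and let $\mu$ be its conditional law given the selection.

Each selected cell of generation $i$ is visited with conditional probability $2^{-\lfloor\alpha vi\rfloor}$. Consider a ball around a support point with radius in $[2^{-vi},2^{-v(i-1)})$. It contains the closure of one such cell and meets boundedly many. So (2.2) holds with $\kappa$ depending only on $\alpha,d,v$.

Unconditionally, $x$ is uniform on the cube. In particular, $\mu$ almost surely gives no mass to cell boundaries. Given $x$, the choices along its path are fixed, and all other choices remain independent and uniform.

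For $\alpha>d/2$, take $v=1$ and any such $\mu$. The functions $m=0$ and $m(y)=n^{-1/2}y^\nu$ both have $R=V_0$. Their data distributions have Kullback–Leibler divergence at most $1/2$. The two-point bound gives a price of at least $c$. From now on let $\alpha\le d/2$.

*A random function.* For a cell $J$ of level $j\le L-3$, fix two children $J'$ and $J''$, and a corner $z$ of $J'$. Consider the function that equals $\{2^j(y-z)\}^\nu$ on $J'$, a polynomial $P$ on $J''$, and zero elsewhere. Choose $P$ to make this function orthogonal, over the design points in $J$, to all polynomials.

Orthogonality to $P$ itself and (1.2) give
$$\|P\|_{J''}^2\le C(n|J|)^{1/2}\|P\|_{J'}\le C(n|J|)^{1/2}\|P\|_{J''}.$$
So the function has norm at most $C(n|J|)^{1/2}$. Scale it to unit norm and call it $\varphi_J$. The $\varphi_J$ are orthonormal, and $\varphi_J^{(\nu)}\ge c_2V_j^{1/2}$ in the interior of $J'$, for a constant $c_2>0$. The *core* of $J$ is the open cube concentric with $J'$ and of half its side.

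Let $M=\lfloor(L-3)/v\rfloor$. For $M_0\le i\le M$, tag each selected cell of generation $i$ independently with probability $\delta_i$. Put $\delta_i=0$ for all other $i$. Let
$$m=\sqrt t\,\sum\varphi_J,$$
where the sum is over the tagged cells not contained in a larger tagged cell. The parameters are given in Table 2.

**Table 2: Parameters of the prior**

| Case | $v$ | $M_0$ | $\delta_i$ | $e^t$ |
|---|---|---|---|---|
| $\alpha=0$ | $1$ | $M$ | $1$ | $e^{M/2}$ |
| $0<\alpha<d/2$ | least $v$ with $2\lceil\alpha v\rceil\le vd-2$ | $\lceil\sqrt M\rceil$ | $2/M$ | $M/4$ |
| $\alpha=d/2$ | $2$ | $\lceil\sqrt M\rceil$ | $1/\{(i+2)\log M\}$ | $(\log M)^2/4$ |

In each case $t\asymp\psi_n(\alpha)$. For large $n$, the point $x$ lies in a tagged cell with probability at least $1-\exp(-\sum\delta_i)\ge1/3$. The tags along its path are independent of $x$. So, with probability at least $4^{-d}/3$, it lies in the core of a cell $J$ used in $m$.

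*The second moment.* Let $\chi$ be the second moment, under $m=0$, of the likelihood ratio of the law of the data given $x$. Take two independent copies of the construction given $x$. By orthonormality,
$$\chi\le E\exp\big(t\cdot\#\{\text{cells tagged in both copies}\}\big).$$
For $\alpha=0$ this equals $e^{M/2}$.

For $\alpha>0$, average over the tags. Each cell of generation $i$ selected in both copies contributes a factor of at most $1+\epsilon_i$, where $\epsilon_i=\delta_i^2e^t$. Consider its subcells of the next generation that are selected in both copies and do not contain $x$. Their number is binomial with mean at most $N_{i+1}^22^{-vd}\le\gamma$. Here $\gamma=1/4$ if $\alpha<d/2$, and $\gamma=1$ if $\alpha=d/2$. Define
$$y_{M+1}=0,\qquad y_i=\epsilon_i+\gamma(e^{y_{i+1}}-1). \tag{6.12}$$

A binomial variable $N$ satisfies $Ee^{yN}\le\exp\{(e^y-1)EN\}$. By backward induction, a common cell of generation $i$ off the path of $x$ contributes, together with its descendants, an expected factor of at most $e^{y_i}$. The same bound holds for a cell on the path if we leave out the next path cell and its descendants. By independence,
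$$\chi\le\exp\Big(\sum_{i=0}^My_i\Big).$$

If $\alpha<d/2$, then $\epsilon_i\le1/M$. Since $e^y-1\le2y$ on $[0,1]$, induction gives $y_i\le2/M$. Thus $\chi\le C$.

If $\alpha=d/2$, then $\epsilon_i\le1/\{4(i+2)^2\}$, which is the weight in Hardy's inequality. On $[0,1]$ we have $e^y-1\le y+y^2$, and
$$\frac1{4(i+2)^2}+\frac1{2(i+2)}+\frac1{4(i+2)^2}\le\frac1{2(i+1)}.$$
Induction gives $y_i\le1/\{2(i+1)\}$. Thus $\chi\le C\sqrt M$.

These bounds are uniform in $x$. Writing $\bar\chi$ for the bound, we have $\bar\chi\,2^{-M_0}\to0$ in all three cases.

*Conclusion.* If $\sup_\mu\Pi(\hat g,\mu)>t$, there is nothing to prove. Otherwise, apply the bound $\Pi(\hat g,\mu)\le t$ to $m=0$ and average over the random $\mu$. This gives $\int E_0\hat g(x)^2dx\le tV_0$.

Put $\zeta=\frac12c_2(tV_{M_0})^{1/2}$. By Markov's inequality,
$$\int\Pr\nolimits_0\{|\hat g(x)|>\zeta\}\,dx\le C2^{-M_0}.$$
By the Cauchy–Schwarz inequality, under the joint law of $\mu$, $m$, $x$ and the data,
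$$\Pr\{|\hat g(x)|>\zeta\}\le C(\bar\chi\,2^{-M_0})^{1/2}\to0 .$$

So, with probability bounded away from zero, $|\hat g(x)|\le\zeta$ and $x$ lies in the core of a cell used in $m$. Let $j\ge M_0$ be the level of that cell. The squared error is then at least $c_2^2tV_j/4$. On the other hand, $m$ is a polynomial within distance $2^{-j-3}$ of $x$, so $R(x)\le V_{j+3}\le CV_j$.

The ratio of the squared error to $R(x)$ therefore has expectation at least $ct$ under the joint law. Some realization of $(\mu,m)$ gives a price of at least $ct$, which completes the proof. $\square$
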